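\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Sharp asymptotics for a two-class Processor-Sharing queue with impatience: a short proof and a corrected prefactor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a stable Markovian Processor-Sharing queue with patient and impatient customers. The arrival rate of the latter is proportional to a large parameter $A$ and all other rates are fixed. Assuming that the stationary distribution has a smooth four-term expansion, Nasri, Simatos and Simonian derived an estimate
\[
\P(N=Ax,\,M=Ay)\sim\frac{g(x,y)}{2\pi A}\,e^{-A(\Phi(x)+\Psi(y))},\qquad x>0,\ y>0 .
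\]
We give a short proof which assumes no expansion. It needs only the leading order of one equation, satisfied by the generating function of $M$ given $N$. The proof confirms their functions $\Phi$ and $\Psi$. It also shows that their formula for $g$ must be corrected by a change of sign and an additional factor.
\end{abstract}

\section{Queuing Model and Main Results}

We recall the model of Nasri, Simatos and Simonian~\cite{NSS}, state the results, and explain how they relate to the main theorem of that paper.

\subsection{The two-class queue}

Let $\alpha,\mu,\nu,\theta$ and $A$ be positive. The numbers $n$ of patient and $m$ of impatient customers form a Markov chain on $\mathbb{N}^2$ with transitions
\[
\begin{array}{llll}
n\to n+1 & \text{at rate } \alpha, \qquad & n\to n-1 & \text{at rate } \dfrac{\mu n}{n+m},\\[3mm]
m\to m+1 & \text{at rate } A\theta, \qquad & m\to m-1 & \text{at rate } \dfrac{\nu m}{n+m}+\theta m,
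\end{array}
\]
where $0/0=0$. Throughout, we assume the stability condition $\varrho=\alpha/\mu<1$ (see \cite[Sect.~1.1]{NSS}). We write $\Pi_A$ for the stationary distribution and $(N,M)$ for a pair with this law. All limits are taken as $A\to\infty$ with $\alpha,\mu,\nu,\theta$ fixed. The typical value of $(N,M)/A$ is then $(x^*,1)$, where $x^*=\varrho/(1-\varrho)$.

\subsection{Main results}

For $x,y>0$, the decay rates are
\[
\Phi(x)=x\log\frac{x}{\varrho}-(x+1)\log(x+1)-\log(1-\varrho),
\qquad \Psi(y)=y\log y-y+1 .
\]
To describe the prefactor, set
\[
\delta(x)=\frac{x}{x+1}-\varrho,\qquad
b(x)=\frac{\nu-\mu\,\delta(x)}{\theta},\qquad
w_x(z)=\Big(\frac{x+1}{x+z}\Big)^{b(x)},
\]
with the principal branch on $\Re z>-x$, and
\[
J(x)=\int_{x^*}^{x}\frac{1+b(t)}{(t+1)^2}\,\mathrm{d}t
=\Big(1+\frac{\nu}{\theta}\Big)\delta(x)-\frac{\mu}{2\theta}\,\delta(x)^2 .
\]

\begin{theorem}\label{main}
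Assume $\varrho<1$. As $A\to\infty$,
\[
\Pi_A(Ax,Ay)\sim\frac{g(x,y)}{2\pi A}\,e^{-A(\Phi(x)+\Psi(y))},
\]
where
\begin{equation}\label{g}
g(x,y)=(1-\varrho)\sqrt{\frac{x+1}{xy}}\;\Big(\frac{x+1}{x+y}\Big)^{(\nu-\mu\delta(x))/\theta}e^{-J(x)} .
\end{equation}
The estimate is uniform over the points $(x,y)$ of any compact subset of $(0,\infty)^2$ for which $Ax$ and $Ay$ are integers.
\end{theorem}

This differs from \cite[Theorem~1]{NSS} in two ways.

First, that theorem assumes an expansion
\begin{equation}\label{ansatz}
\Pi_A(Ax,Ay)=\frac{1}{2\pi A}\exp\Big[-AH-h_0-\frac{h_1}{A}-\frac{h_2}{A^2}+O(A^{-3})\Big]
\end{equation}
with sufficiently smooth functions $H,h_0,h_1,h_2$ of $(x,y)$. We make no such assumption. Whenever it holds, Theorem~\ref{main} gives $H=\Phi+\Psi$ and $e^{-h_0}=g$.

Second, \emph{the prefactor printed in \cite{NSS} is incorrect}. In our notation it reads
\[
(1-\varrho)\sqrt{\frac{x+1}{xy}}\;\Big(\frac{x+1}{x+y}\Big)^{(\nu+\mu\delta(x))/\theta}.
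\]
It agrees with \eqref{g} on the line $x=x^*$, but it has the opposite sign in front of $\mu\delta(x)$ and lacks the factor $e^{-J(x)}$. Remark~\ref{slips} locates the two slips responsible. Once they are repaired, the calculation of \cite{NSS} also gives \eqref{g}.

We deduce Theorem~\ref{main} from the following description of $M$ given $N$.

\begin{theorem}\label{mod}
Assume $\varrho<1$. If $A\to\infty$ and $n/A\to x\in(0,\infty)$, then
\[
e^{-A(z-1)}\,\E\big(z^M\mid N=n\big)\longrightarrow w_x(z)
\]
uniformly on compact subsets of the half-plane $\Re z\geqslant -x/4$.
\end{theorem}

\subsection{Organization of paper}

Section~\ref{review} discusses earlier work. Section~\ref{prelim} sets up the equations and proves two lemmas. Theorem~\ref{mod} is proved in Section~\ref{proofmod} and Theorem~\ref{main} in Section~\ref{proofmain}.

\section{Asymptotics of stationary distributions}\label{review}

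\subsection{Couplings and singular perturbation}

Motivated by mobile networks, Simatos and Simonian~\cite{SS} studied this regime for $\nu=\mu$ by coupling. They bounded the limit points of $(N,M)/A$, indicated how to obtain the law of large numbers, and conjectured the decay rate of $\Pi_A(0,0)$.

The only earlier derivation of sharp asymptotics that we know of is that of \cite{NSS}. It inserts \eqref{ansatz} into the Kolmogorov equations, expands $H$ to third order, and solves the equations found at orders $A$, $1$ and $1/A$ in turn. Three orders are needed because each one leaves a function of $x$ to be fixed by the next.

Conditioning on $N$ removes these unknown functions, since a conditional generating function equals $1$ at $z=1$. The law of $N$ is then recovered from an exact balance of flows. The correction of order $1/A$ in this balance is a derivative at $z=1$, and derivatives of convergent holomorphic functions converge. No further order has to be computed.

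\subsection{Mod-Poisson convergence and compactness}

Theorem~\ref{mod} is an instance of mod-Poisson convergence~\cite{KN}. The passage from such a limit to local estimates by Cauchy's formula is classical; see Hwang~\cite{Hw} and F\'eray, M\'eliot and Nikeghbali~\cite[Sect.~3.2]{FMN}. To prove Theorem~\ref{mod}, we normalize at a nearly worst point, extract a limit and apply a Liouville property. This scheme is borrowed from elliptic equations~\cite{GS,PQS}, and step (B) of Section~\ref{proofmod} adapts the usual proof of Ehrling's lemma.

The Poisson domination, the flow balance \eqref{cut} and the negative binomial law used below are standard, and also appear in the appendices of \cite{NSS}. None of the asymptotic results of these references is used in our proofs.

\section{Preliminary results}\label{prelim}

Dividing all rates by $\theta$ changes neither $\Pi_A$ nor $g$, so we take $\theta=1$ in the proofs. Let $Q(n)=\P(N=n)$, and let $\P_n$ and $\E_n$ denote conditioning on $N=n$. The letter $C$ denotes constants independent of $A$, and $A$ is always large.

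\subsection{Kolmogorov equations for generating functions}

The departure rate of impatient customers is at least $m$. Comparison with the $M/M/\infty$ queue therefore couples $M$ with a Poisson variable $M'\geqslant M$ of mean $A$. In particular, the functions
\[
u_n(z)=e^{-A(z-1)}\,\E_n\big(z^M\big),\qquad
v_n(z)=e^{-A(z-1)}\,\E_n\Big(\frac{n}{n+M}\,z^M\Big)
\]
are entire. Note that $u_n(1)=1$, and put $q_n=v_n(1)$. For $n\geqslant1$, the balance of flows between $\{N<n\}$ and $\{N\geqslant n\}$ and Jensen's inequality give
\begin{equation}\label{cut}
\frac{Q(n)}{Q(n-1)}=\frac{\varrho}{q_n},\qquad \frac{n}{n+\E_nM}\leqslant q_n\leqslant 1 .
\end{equation}

Multiply the Kolmogorov equation at $(n,m)$ by $z^m$ and sum over $m$. With $F_n=\E(z^M;N=n)$ and $G_n=\E(\frac{n}{n+M}z^M;N=n)$, the result is
\[
(z-1)\Big[F_n'-AF_n+\nu\,\frac{F_n-G_n}{z}\Big]=\alpha(F_{n-1}-F_n)+\mu(G_{n+1}-G_n).
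\]
Dividing by $Q(n)e^{A(z-1)}$ and using \eqref{cut}, we obtain for $n\geqslant1$
\begin{equation}\label{kol}
(z-1)\Big[u_n'+\nu\,\frac{u_n-v_n}{z}\Big]
=\mu\,(q_nu_{n-1}-v_n)+\alpha\Big(\frac{v_{n+1}}{q_{n+1}}-u_n\Big).
\end{equation}
The large coefficient $A$ has disappeared.

\subsection{Rough estimates}

\begin{lemma}\label{rough}
\textup{(a)} $N/A\to x^*$ in probability.

\textup{(b)} For any $L,s\geqslant1$ there is $C$ such that $\E_nM\leqslant CA$ and $\E_n(s^M)\leqslant e^{CA}$ for all large $A$ and all $n\leqslant LA$.
\end{lemma}

\begin{proof}
(a) Arrivals and departures of impatient customers balance, so $\E M\geqslant A-\nu$. Hence $\E|M-A|\leqslant\E(M'-M)+\E|M'-A|\leqslant\nu+\sqrt A$. By \eqref{cut},
\[
\varrho\,\E\Big[\delta\Big(\frac{N+1}{A}\Big)\Big]=\E\Big[\delta\Big(\frac NA\Big)\frac{N}{N+M}\Big].
\]
Here $|\delta|\leqslant1$, $|\delta'|\leqslant1$, and $N/(N+M)$ is within $|M-A|/A$ of $N/(N+A)=\varrho+\delta(N/A)$. Thus $\E[\delta(N/A)^2]\leqslant(1+\nu+\sqrt A)/A$. The claim follows because $\delta$ is strictly increasing and vanishes at $x^*$.

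(b) We may assume $L>x^*$ and $s\geqslant2/(1-\varrho)$. Let $B=\max_{n\leqslant LA}\E_nM$. By \eqref{cut},
\[
\varrho^n\leqslant\frac{Q(n)}{Q(0)}\leqslant\varrho^n\binom{n+B}{n},\qquad n\leqslant LA .
\]
Summing the upper bound and using (a) gives $1/2\leqslant Q(0)(1-\varrho)^{-B-1}$. Since $\E(s^M)\leqslant e^{As}$, the lower bound then gives
\[
s^B\leqslant\max_{n\leqslant LA}\E_n(s^M)\leqslant 2\,e^{As}\varrho^{-LA}(1-\varrho)^{-B-1},
\]
the first inequality being Jensen's. By the choice of $s$ we get $2^B\leqslant e^{CA}$. So $B\leqslant CA$, and the same display bounds $\E_n(s^M)$.
\end{proof}

\subsection{The limit equations}

Fix $x>0$. The limit of \eqref{kol} near $n=Ax$ will be the system, indexed by $p\in\mathbb{Z}$,
\begin{equation}\label{lim}
(z-1)\Big[f_p'+\frac{\nu f_p}{x+z}\Big]
=\mu x\Big(\frac{f_{p-1}}{x+1}-\frac{f_p}{x+z}\Big)+\alpha\Big(\frac{x+1}{x+z}\,f_{p+1}-f_p\Big).
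\end{equation}
If $f_p=f$ for all $p$, the factor $z-1$ cancels and leaves $(x+z)f'=-b(x)f$. Hence \emph{$f_p=w_x$ solves \eqref{lim}}. Uniqueness will come from the next lemma.

\begin{lemma}\label{liou}
Let $(f_p)_{p\in\mathbb{Z}}$ be uniformly bounded holomorphic functions on a connected open subset of $\{\Re z>-x\}$ containing $1$. If they solve \eqref{lim} and all vanish at $1$, they are identically zero.
\end{lemma}

\begin{proof}
Otherwise, let $j\geqslant1$ be the least order of vanishing at $1$ among the $f_p$, and let $a_p$ be the coefficient of $(z-1)^j$ in $f_p$. Then $S=\sup_p|a_p|$ is positive, and finite by Cauchy's inequality. With $d=\mu x/(x+1)$, the terms of order $j$ in \eqref{lim} give
\[
(j+d+\alpha)\,a_p=d\,a_{p-1}+\alpha\,a_{p+1}.
\]
Thus $(j+d+\alpha)S\leqslant(d+\alpha)S$, which is absurd.
\end{proof}

\section{Proof of Theorem~\ref{mod}}\label{proofmod}

Fix $R>1$, and let $\|\cdot\|$ be the supremum norm on the rectangle
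\[
D=\{z:\ -x/4\leqslant\Re z\leqslant R,\ |\Im z|\leqslant R\},
\]
whose interior contains $0$ and $1$. Let $I_r=\{k\in\mathbb{N}:|k-Ax|\leqslant rAx\}$. It suffices to show that every sequence $A\to\infty$, $n/A\to x$ has a subsequence along which $\|u_n-w_x\|\to0$. We may therefore extract subsequences freely.

\medskip
\textbf{(A) Basic bounds.} The identity $\frac{k}{k+m}=\frac kA\int_0^A(1-t/A)^{k+m-1}\,\mathrm{d}t$ shows that $v_k=T_ku_k$, where
\[
T_kf(z)=\frac kA\int_0^A\Big(1-\frac tA\Big)^{k-1}e^{-tz}\,f\Big(z-\frac{tz}{A}\Big)\,\mathrm{d}t .
\]
For $Ax/3+1\leqslant k\leqslant2Ax$ and $z\in D$, the kernel has modulus at most $2xe^{-tx/12}$. Hence, for every $f$ continuous on $D$,
\begin{equation}\label{T}
\|T_kf\|\leqslant24\,\|f\|,\qquad\text{and}\qquad
\Big\|T_kf-\frac{x}{x+z}\,f\Big\|\to0\quad\text{if }k/A\to x,
\end{equation}
the limit following by dominated convergence.

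For $k\in I_{1/2}$ and $j\geqslant0$, we claim that
\begin{gather}
1\leqslant\|u_k\|\leqslant e^{CA},\qquad |u_k^{(j)}(1)|\leqslant C\,j!\,A^j,\label{crude}\\
\|u_k'\|\leqslant C\max\big(\|u_{k-1}\|,\|u_k\|,\|u_{k+1}\|\big).\label{grad}
\end{gather}
The bounds on $\|u_k\|$ follow from $u_k(1)=1$ and Lemma~\ref{rough}(b). On the circle $|z-1|=1/A$ we have $|u_k|\leqslant e\,\E_k(e^{M/A})\leqslant e\,(\E_ke^M)^{1/A}\leqslant C$, so Cauchy's inequality completes \eqref{crude}. Next, $1/q_{k+1}\leqslant C$ by \eqref{cut} and Lemma~\ref{rough}(b). On the boundary of $D$, both $|z|$ and $|z-1|$ are bounded below, so \eqref{kol} and \eqref{T} bound $|u_k'|$ there by the right-hand side of \eqref{grad}. The maximum modulus principle extends this bound to $D$.

\medskip
\textbf{(B) Polynomial growth.} Let $l$ maximize $\|u_l\|$ over $I_{1/4}$, and let $k$ maximize $e^{-\kappa|k-l|}\|u_k\|$ over $I_{1/2}$. By \eqref{crude}, $\kappa|k-l|\leqslant CA$. We fix the constant $\kappa$ so large that $k\in I_{3/8}$. Then $k\pm1\in I_{1/2}$, whence $\|u_{k\pm1}\|\leqslant e^\kappa\|u_k\|$.

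By \eqref{grad}, the functions $u_k/\|u_k\|$ are thus uniformly Lipschitz on $D$. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly to some $f$ with $\|f\|=1$, holomorphic inside $D$. Choose $j$ with $f^{(j)}(1)\neq0$. Along this subsequence, \eqref{crude} gives
\begin{equation}\label{poly}
\max_{l'\in I_{1/4}}\|u_{l'}\|=\|u_l\|\leqslant\|u_k\|\leqslant C\,|u_k^{(j)}(1)|\leqslant CA^j .
\end{equation}

Now let $k$ be any index with $k/A\to x$. For $y\in(0,R)$, $y\neq1$, \eqref{poly} yields
\[
\E_k\big(y^{M-Ay}\big)=u_k(y)\,e^{-A\Psi(y)}\to0 .
\]
The left-hand side bounds $\P_k(M\geqslant Ay)$ if $y>1$, and $\P_k(M\leqslant Ay)$ if $y<1$. So $M/A\to1$ in probability under $\P_k$, and
\begin{equation}\label{q}
q_k\to\frac{x}{x+1}\qquad\text{whenever }k/A\to x .
\end{equation}

\medskip
\textbf{(C) Convergence.} Suppose that $\|u_n-w_x\|\geqslant\varepsilon>0$ along a further subsequence. This time let $k$ maximize $e^{-|k-n|/\sqrt A}\,\|u_k-w_x\|$ over $I_{1/4}$, and put $\lambda=\|u_k-w_x\|\geqslant\varepsilon$. By \eqref{poly}, $|k-n|=O(\sqrt A\log A)$, so $k/A\to x$. For each fixed $p\in\mathbb{Z}$ and large $A$, maximality gives
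\[
\|u_{k+p}-w_x\|\leqslant e^{|p|/\sqrt A}\,\lambda .
\]
Thus $u_{k+p}/\lambda$ is bounded on $D$, and so is its derivative by \eqref{grad}. After a diagonal extraction, $1/\lambda\to a\geqslant0$ and $u_{k+p}/\lambda\to f_p$ uniformly on $D$ for every $p$. By \eqref{T}, $v_{k+p}/\lambda\to xf_p/(x+z)$.

Dividing \eqref{kol} by $\lambda$ and using \eqref{q}, we see that $(f_p)$ solves \eqref{lim} inside $D$. By linearity, so do the functions
\[
f_p-a\,w_x=\lim\,(u_{k+p}-w_x)/\lambda .
\]
They all vanish at $1$ and have norm at most $1$, and the one with $p=0$ has norm exactly $1$. This contradicts Lemma~\ref{liou} and proves Theorem~\ref{mod}. \qed

\section{Proof of Theorem~\ref{main}}\label{proofmain}

We estimate the two factors of $\Pi_A(n,m)=Q(n)\,\P_n(M=m)$. Let $n/A\to x>0$ and $m/A\to y>0$. As these sequences are arbitrary and the limits below are continuous in $(x,y)$, the estimates hold uniformly on compact sets. Take $R>\max(1,y)$ in the definition of $D$. By Theorem~\ref{mod} and \eqref{T},
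\begin{equation}\label{uv}
u_n\to w_x\quad\text{and}\quad v_n\to\frac{x}{x+z}\,w_x\qquad\text{uniformly on }D,
\end{equation}
and the same holds with $n\pm1$ in place of $n$.

\medskip
\textbf{(A) The law of $N$.} Write $Q(n)=r(n)\,Q^\circ(n)$, where
\[
Q^\circ(n)=(1-\varrho)^{A+1}\varrho^n\binom{n+A}{n}
\]
is the negative binomial law, with mean $(A+1)x^*$ and variance $O(A)$. By the definition of $v_n$,
\[
v_n'(1)=\E_n\Big(\frac{n(M-A)}{n+M}\Big)=n-(n+A)\,q_n .
\]
Hence \eqref{cut} becomes the exact relation
\[
\frac{r(n)}{r(n-1)}=\frac{n}{(n+A)\,q_n}=1+\frac{1}{n+A}\cdot\frac{v_n'(1)}{v_n(1)} .
\]
By \eqref{uv}, $v_n'(1)/v_n(1)\to-(1+b(x))/(x+1)$, and so
\[
A\log\frac{r(n)}{r(n-1)}\longrightarrow-\frac{1+b(x)}{(x+1)^2}=-J'(x).
\]
Summing from $\lfloor Ax^*\rfloor$ gives $r(n)\sim c_A\,e^{-J(n/A)}$ with $c_A=r(\lfloor Ax^*\rfloor)$, uniformly for $n/A$ in compact subsets of $(0,\infty)$.

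To find $c_A$, sum $Q(n)=r(n)Q^\circ(n)$ over $|n/A-x^*|\leqslant x^*/2$. Under both laws $n/A$ concentrates at $x^*$ (for $Q$, by Lemma~\ref{rough}(a)), and $J(x^*)=0$. Therefore $c_A\to1$. Stirling's formula for $Q^\circ$ now gives
\begin{equation}\label{marg}
Q(n)\sim\frac{1-\varrho}{\sqrt{2\pi A}}\,\sqrt{\frac{x+1}{x}}\;e^{-J(x)}\,e^{-A\Phi(n/A)} .
\end{equation}

\medskip
\textbf{(B) The law of $M$ given $N$.} Put $z=(m/A)e^{it}$ and $\varphi(t)=e^{it}-1-it$. Cauchy's formula reads
\[
\P_n(M=m)=\frac{e^{-A\Psi(m/A)}}{2\pi}\int_{-\pi/2}^{3\pi/2}e^{m\varphi(t)}\,u_n(z)\,\mathrm{d}t .
\]
For $|t|\leqslant\pi/2$ we have $z\in D$ and $\Re\varphi(t)\leqslant-t^2/4$. Substituting $t=\tau/\sqrt m$ and using \eqref{uv} and dominated convergence, we find that this part of the integral is asymptotic to $\sqrt{2\pi/m}\;w_x(y)$.

Let now $\pi/2\leqslant t\leqslant3\pi/2$. The series $e^{Az}u_k(z)$ has nonnegative coefficients, so
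\[
|e^{m\varphi(t)}u_k(z)|\leqslant u_k(m/A)\leqslant C,\qquad |k-n|\leqslant1,
\]
and likewise for $v_k$. Since $|z-1|\geqslant1$ and $|z|=m/A$, equation \eqref{kol} then gives $|e^{m\varphi(t)}u_n'(z)|\leqslant C$. Also $|\varphi'|\geqslant1$ and $|\varphi''|=1$ on this interval. Integrating by parts, its contribution is
\[
\frac1m\Big[\frac{e^{m\varphi}\,u_n(z)}{\varphi'}\Big]_{\pi/2}^{3\pi/2}
-\frac1m\int_{\pi/2}^{3\pi/2}e^{m\varphi}\,\frac{\mathrm{d}}{\mathrm{d}t}\Big(\frac{u_n(z)}{\varphi'}\Big)\mathrm{d}t
=O\Big(\frac1m\Big),
\]
which is negligible. Thus
\begin{equation}\label{cond}
\P_n(M=m)\sim\frac{w_x(y)}{\sqrt{2\pi Ay}}\;e^{-A\Psi(m/A)} .
\end{equation}
The product of \eqref{marg} and \eqref{cond} is Theorem~\ref{main}. \qed

\begin{remark}\label{slips}
\upshape
Formula \eqref{g} can be checked independently against the calculation of \cite{NSS}. In this remark $\theta$ is arbitrary.

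The coefficient of $\log(x+y)$ in $h_0$, as given by \cite[Equ.~(28)]{NSS}, is
\[
\frac\nu\theta-\frac{\mu x}{\theta(x+1)}\big(1-e^{-\Phi'(x)}\big)=\frac{\nu-\mu\delta(x)}{\theta}=b(x).
\]
It is carried over to \cite[Equ.~(31)]{NSS} as $(\nu+\mu\delta(x))/\theta$. This is the first slip.

The second is that the term in $\delta(x)$ is left out of the $y$-derivatives of $h_0$ computed after \cite[Equ.~(35)]{NSS}. With the full expression $\partial_yh_0=b(x)/(x+y)+1/(2y)$, \cite[Equ.~(34)]{NSS} reduces at $y=1$ to
\[
\mu\,\delta(x)\Big[\partial_xh_0(x,1)-\frac{1}{2x(x+1)}\Big]+\big(\theta b(x)-\nu\big)\frac{1+b(x)}{(x+1)^2}=0 .
\]
Replacing $b(x)$ by $\nu/\theta$ erases the last term. Keeping it gives
\[
\partial_xh_0(x,1)=\frac{1}{2x(x+1)}+J'(x),
\]
in agreement with \eqref{g}. The factor $e^{-J(x)}$ is likewise missing from the marginal of $N$ in \cite[Corollary~1]{NSS}, which should read as in \eqref{marg}.
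\end{remark}

\section{Conclusion}

With the prefactor \eqref{g}, the sharp asymptotics of \cite{NSS} hold in the open quarter-plane under the stability condition alone. Both corrections to the product of the negative binomial and Poisson laws come from the single limit $w_x$. Its value at $y$ gives the conditional law of $M$, and its derivative at $1$ gives the law of $N$.

The argument requires $n/A$ to stay away from $0$. We make no claim about the axes, and in particular none about the decay rate of $\Pi_A(0,0)$ conjectured in \cite{SS}.

\end{document}
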